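\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\NI}{\medskip\noindent}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cR}{{\cal R}}
\newcommand{\ep}{\epsilon}

\begin{document}
\sloppy
\begin{center}
{\Large\bf Estimation of the Linear Multiplier from the Running\\[2pt]
Maximum of a Process Driven by $\alpha$-Stable Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} We observe only the running maximum of one solution of
$dX_t=\theta(t)X_t\,dt+\ep\,dZ_t$, where $Z$ is $\alpha$-stable and $1<\alpha<2$.
If $P(Z_1>0)\ge 2-2/\alpha$, which for symmetric noise means $\alpha\le 4/3$, then a
continuous multiplier $\theta$ can be recovered without error at all record times.
Otherwise all bounded multipliers give equivalent laws. For positive multipliers we find
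the minimax rate as $\ep\to0$ in both cases. It is faster than the rate of the kernel
estimator that uses the whole path, and its exponent jumps at the threshold.

\NI{\bf Keywords and phrases:} Linear multiplier; Stable L\'evy process; Running maximum;
Record times; Equivalence and singularity; Minimax rate.

\NI AMS Subject classification (2020): Primary 62M05; Secondary 60G52, 60G30, 62G20.

\section{Introduction}

On a filtered probability space $(\Omega,\cF,\{\cF_t\},P)$ satisfying the usual conditions,
let $Z$ be a L\'evy process with
$$E[e^{iuZ_1}]=\exp\{-|u|^\alpha(1-i\beta\,{\rm sgn}(u)\tan(\pi\alpha/2))\},
\qquad 1<\alpha<2,\quad |\beta|\le1 .$$
Two exponents will be used throughout:
$$\delta=1-\frac1\alpha\in\Big(0,\frac12\Big),\qquad
\rho=P(Z_1>0)=\frac12+\frac1{\pi\alpha}\arctan\Big(\beta\tan\frac{\pi\alpha}2\Big).$$
Consider the equation
\begin{equation}\label{sde}
dX_t=\theta(t)X_t\,dt+\ep\,dZ_t,\qquad X_0=x_0>0,\quad 0\le t\le T,
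\end{equation}
in which everything is known except the multiplier $\theta(\cdot)$.

Prakasa Rao (2021) studied kernel estimators for this model, based on the whole path, as
$\ep\to0$. With smoothness $\gamma$, his estimator of the trend has an error of order
$\ep^{\gamma/(\gamma+\delta)}$. The whole path actually carries infinite information, for a
classical reason (cf.\ Sato (1999), Section 33). The jumps of $X$ are those of $\ep Z$, they
determine $Z$, and subtraction gives $\int_0^t\theta(v)X_v\,dv$. This argument needs all the
small jumps. We ask what is left when only the record highs
$$M_t=\sup_{0\le v\le t}X_v,\qquad 0\le t\le T,$$
are kept, so that the path is hidden at almost every time. {\it Does the running maximum still
determine the multiplier?} The answer depends on the noise.

\begin{itemize}
\item If $\rho\ge2\delta$, one path of $M$ determines a continuous $\theta$ on the set of record
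times, for every fixed $\ep$ (Theorem 4.1). A change of $\theta$ away from this set cannot be
detected with certainty (Theorem 4.2(b)).
\item If $\rho<2\delta$, the laws of $M$ under any two bounded multipliers are equivalent
(Theorem 4.2(a)).
\item For positive multipliers of smoothness $\gamma$, the minimax rate for estimating
$\theta(t)$ from $M$ is $\ep^{\gamma/\delta}$ in the first case and
$\ep^{\gamma/(2\delta\gamma+\delta)}$ in the second (Theorem 6.1). Since $2\delta<1$, both are
faster than the kernel rate.
\end{itemize}
The condition $\rho\ge2\delta$ reads $\alpha\le4/3$ if $\beta=0$ and $\alpha\le3/2$ if
$\beta=-1$. It never holds if $\beta=1$.

Estimation from first hitting times, that is, from the running maximum, was studied for
diffusions with small Brownian noise by Genon-Catalot and Lar\'edo (1987). Genon-Catalot et al.\
(2002) proved that level crossing times are asymptotically sufficient for a positive nonparametric
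drift. This is the closest statistical work known to us. No threshold occurs there, because of
Girsanov's theorem. Parametric estimation under stable noise from discrete observations of the path
is treated in Long (2010), Kawamo and Masuda (2026) and Kulyk and Masuda (2026). The effect of a drift
on the ladder epochs and record rates of stable random walks was investigated by Wachtel (2009),
Majumdar et al.\ (2012) and Mendon\c{c}a (2026). Our Lemma 3.1 is a computation of the same kind.
Those papers concern distributions and mean values, and not what one path determines in finite time.
We have not found the threshold or the rates above in the literature. In the proof of equivalence,
the idea of absorbing a perturbation in the size of a jump goes back to Bismut (1983), and the
Hellinger bound for a product of likelihood ratios is standard (cf.\ Jacod and Shiryaev (2003),
Chapter V). The new device is the stopping time of Lemma 3.4, applied on a scale set by the distance
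from the maximum.

\section{L\'evy processes}

The facts in this section can be found in Zolotarev (1986), Bertoin (1996) and Sato (1999).
The process $Z$ is the compensated sum of its jumps. Its L\'evy density is
$\nu(z)=c_\pm|z|^{-1-\alpha}$ for $\pm z>0$, where $c_\pm\ge0$ and $c_++c_->0$. For every $q>0$, the
process $q^{1/\alpha}Z_{v/q}$ has the law of $Z$. The variable $Z_1$ has mean zero and finite moments
of all orders below $\alpha$. Its density $f$ is strictly positive and has bounded derivatives of all
orders. Almost surely,
\begin{equation}\label{reg}
\limsup_{v\downarrow0}Z_v/v=\infty,\qquad \liminf_{v\downarrow0}Z_v/v=-\infty .
\end{equation}
We need the Wiener--Hopf factorization in the following form (Bertoin (1996), Chapter VI, Theorem 5).

\NI{\bf Theorem 2.1:} {\it Let $Y$ be a L\'evy process such that $Y_v$ has a density for $v>0$. Let
${\bf e}$ be an independent exponential time of rate $\lambda$. Let $\overline Y$ be the supremum of
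$Y$ over $[0,{\bf e}]$ and $G$ the a.s.\ unique time at which it is reached, possibly as a left limit.
Then, for $q,u\ge0$,}
$$E[e^{-qG-u\overline Y}]=\exp\Big\{-\int_0^\infty\frac{e^{-\lambda v}}{v}\,
E[1-e^{-qv-uY_v};\,Y_v>0]\,dv\Big\}.$$

\section{Preliminaries}

We always assume that

\NI $(A_1)$ $\theta$ is a Borel function with $|\theta|\le L$.

\NI Unless stated otherwise, $\theta=0$ after time $T$, so that $X$ is defined on $[0,\infty)$.
Let $Q_\theta$ be the law of $\{M_t,0\le t\le T\}$ on the Skorokhod space. The {\it record set}
$\cR$ is the support of the measure $dM$ on $[0,T]$. Put
$$D_t=M_t-X_t,\qquad d(u)=\inf\{t>u:M_t>M_u\}.$$
The time $d(u)\wedge T$ is a function of $\cR$, and $X_{d(u)}=M_{d(u)}$ when $d(u)<\infty$. The letter
$C$ denotes constants that may change from line to line, and $|A|$ is the Lebesgue measure of a set $A$.

Let $e_0,e_1,\dots$ be independent standard exponential variables, independent of $\cF_\infty$.
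For a path $x$ with $x(0)=0$, and for real $\mu$, define
$$H(x,u)=\inf\Big\{v>u:x(v)>\sup_{v'\le u}x(v')\Big\},\qquad
\xi(\mu)=H\big((Z_v+\mu v)_{v\ge0},\,e_0\big)\in(0,\infty].$$
Adding a nondecreasing function to $x$ cannot decrease any increment. Hence
\begin{equation}\label{mono}
H(\tilde x,u)\le H(x,u)\quad\mbox{if $\tilde x-x$ is nondecreasing.}
\end{equation}
If $\tilde x-x$ is nondecreasing only on $[0,A]$, the same holds with both sides truncated at $A$.

\NI{\bf Lemma 3.1:} {\it Let $\Psi(\mu,\lambda)=E[1-e^{-\lambda\xi(\mu)}]$ for $\lambda>0$, and let
$a=f(0)\Gamma(\delta)$.

(a) With an implied constant depending only on $\alpha$ and $\beta$,
$$\Psi(\mu,\lambda)=\Big(\frac{\lambda}{1+\lambda}\Big)^{\rho}
\exp\big\{-a\mu[\lambda^{-\delta}-(1+\lambda)^{-\delta}]+O(\mu^2\lambda^{-2\delta})\big\}.$$

(b) The function $\Psi(\mu):=\Psi(\mu,1)$ is infinitely differentiable, and $\Psi'<0$.

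(c) $E\xi(\mu)<\infty$ for $\mu>0$.}

\NI{\bf Proof:} Apply Theorem 2.1 to $Y_v=Z_v+\mu v$. The events $\{{\bf e}<\xi(\mu)\}$ and
$\{G\le e_0\}$ differ by a null set. Therefore
\begin{equation}\label{psi}
\Psi(\mu,\lambda)=E[e^{-G}]
=\exp\Big\{-\int_0^\infty\frac{e^{-\lambda v}(1-e^{-v})}{v}\,P(Z_1>-\mu v^\delta)\,dv\Big\}.
\end{equation}
Substituting $P(Z_1>-y)=\rho+f(0)y+O(y^2)$ gives (a). Differentiating under the integral gives (b).
By (\ref{psi}),
$$\frac{\Psi(\mu,\lambda)}{\lambda}=\frac1{1+\lambda}
\exp\Big\{\int_0^\infty\frac{e^{-\lambda v}(1-e^{-v})}{v}\,P(Z_1\le-\mu v^\delta)\,dv\Big\}.$$
For $\mu>0$ the probability is at most $E|Z_1|/(\mu v^\delta)$. So the right side stays bounded as
$\lambda\to0$, which proves (c). \hfill$\Box$

\medskip
Our estimators sample the record set as follows. Starting from $\sigma_0=d(u)$, set
\begin{equation}\label{scheme}
\sigma_{k+1}=d(\sigma_k+e_k/q_k),\qquad \xi_k=\sigma_{k+1}-\sigma_k .
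\end{equation}
Here $q_k>0$ is $\cG_k$-measurable, where $\cG_k$ is the $\sigma$-algebra at the stopping time
$\sigma_k$ in the filtration enlarged by $e_0,\dots,e_{k-1}$. The scheme makes sense for any process
$x_0+\int_0^tb_v\,dv+\ep Z_t$ with a progressive, locally bounded drift $b$. At time $\sigma_k$ the
process equals its maximum. Hence, on $\{\sigma_k<\infty\}$,
\begin{equation}\label{step}
q_k\xi_k=H\Big(Z^{(k)}+\int_0^{\cdot}\mu_k(v)\,dv,\ e_k\Big),\qquad
\mu_k(v)=\frac{b_{\sigma_k+v/q_k}}{\ep q_k^{\delta}},
\end{equation}
where $Z^{(k)}_v=q_k^{1/\alpha}(Z_{\sigma_k+v/q_k}-Z_{\sigma_k})$. Given $\cG_k$, the pair
$(Z^{(k)},e_k)$ has the law of $(Z,e_0)$.

\NI{\bf Lemma 3.2:} {\it Suppose that $\mu_-\le\mu_k(v)\le\mu_+$ for all $k$ and $v$, where $\mu_\pm$
are constants. On an extension of the probability space there are an i.i.d.\ sequence $(\xi_k^-)$
with the law of $\xi(\mu_-)$ and an i.i.d.\ sequence $(\xi_k^+)$ with the law of $\xi(\mu_+)$ such that
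$\xi_k^+\le q_k\xi_k\le\xi_k^-$ whenever $\sigma_k<\infty$.}

\NI{\bf Proof:} Let $F_k$ be the distribution function on $[0,\infty]$ of $q_k\xi_k$ given $\cG_k$, and
let $F_\pm$ be that of $\xi(\mu_\pm)$. By (\ref{mono}) and (\ref{step}), $F_-\le F_k\le F_+$. Draw $U_k$
uniformly from $[F_k(q_k\xi_k-),F_k(q_k\xi_k)]$, or from $[0,1]$ if $\sigma_k=\infty$. Each $U_k$ is
uniform on $[0,1]$ given $\cG_k$ and $U_0,\dots,U_{k-1}$, so the $U_k$ are i.i.d. Moreover
$q_k\xi_k=F_k^{-1}(U_k)$ a.s.\ on $\{\sigma_k<\infty\}$. Take $\xi_k^\pm=F_\pm^{-1}(U_k)$.
\hfill$\Box$

\medskip
The remaining lemmas are used to prove equivalence. The condition $\rho<2\delta$ enters only through
the first of them.

\NI{\bf Lemma 3.3:} {\it Let $\rho<2\delta$ and $S(t)=\sup_{v\le t}(-Z_v-v)$. There is a constant $C$
such that, for all $s>0$ and all Borel sets $A\subset[0,\infty)$,}
$$\int_AE[S(t/s)^{\alpha-2}]\,dt\le C(|A|+s).$$

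\NI{\bf Proof:} Choose $\rho'$ with $1-2\delta<\rho'<1-\rho$, and then $\eta>0$ with
$P(Z_1<-2\eta)>\rho'$. Let $Y_v=-Z_v-v$. If $v^\delta\le\eta$ and $v\ge Bu^{-\alpha}$, scaling gives
$$e^{-v}E[1-e^{-uY_v};Y_v>0]\ge e^{-v}\big(1-e^{-\eta B^{1/\alpha}}\big)P(Z_1<-2\eta).$$
For $B$ large and $v_0$ small, this is at least $\rho'$ on $[Bu^{-\alpha},v_0]$. Theorem 2.1 with
$\lambda=1$ and $q=0$ now yields $E[e^{-uS({\bf e})}]\le Cu^{-\alpha\rho'}$ for $u\ge1$. Since
$\alpha\rho'>2-\alpha$,
$$\int_0^\infty e^{-t}E[S(t)^{\alpha-2}]\,dt
=\frac1{\Gamma(2-\alpha)}\int_0^\infty u^{1-\alpha}E[e^{-uS({\bf e})}]\,du<\infty .$$
Thus $E[S(t)^{\alpha-2}]$ is integrable on $[0,1]$. It is nonincreasing, so it is bounded on
$[1,\infty)$. Split $A$ at the point $s$. \hfill$\Box$

\medskip
Fix $p>1/\delta$, so that $p>2$. Define
$$\kappa(z)=\min(1,|z|^{p+3}),\qquad \kappa_0=\int\kappa(z)\nu(z)\,dz,\qquad g=\kappa\nu/\kappa_0 .$$
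Then $g$ is a probability density. For $j\in\{2,p\}$, the function $g^{1/j}$ is Lipschitz and its
derivative is in $L^j$. Consequently
\begin{equation}\label{shift}
\int|g(z+y)^{1/j}-g(z)^{1/j}|^j\,dz\le C|y|^j,\qquad j\in\{2,p\}.
\end{equation}
Attach independent uniform marks in $[0,1]$ to the jumps of $Z$, and include them in the filtration.
The next lemma stops $Z$ at a jump with a smooth law, no later than its exit from $(-1,1)$.

\NI{\bf Lemma 3.4:} {\it There is a stopping time $\tau\in(0,1)$ of the marked process with the
following properties. Write $W=(\tau,(Z_t)_{t<\tau})$.

(a) $|Z_t|<1$ for all $t<\tau$.

(b) $Z_\tau-Z_{\tau-}=rJ$, where $r>0$ is a function of $W$, and $J$ has density $g$ and is independent
of $W$.

(c) $E[r^{-p}]<\infty$.}

\NI{\bf Proof:} Let $R_t=1-t-Z_t^2$ and $\zeta_n=\inf\{t:R_t\le1/n\}<1$ for $n\ge2$. Put
$r_t=cR_{t-}$, where $c\le1/6$ will be chosen below. Call a jump of size $z$ at a time
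$t\in\bigcup_n(0,\zeta_n]$ {\it selected} if its mark is at most $\kappa(z/r_t)$. By the homogeneity
of $\nu$, selected jumps occur at rate $\kappa_0r_t^{-\alpha}$, which is bounded on each $(0,\zeta_n]$.
Let $\tau>0$ be the time of the first selected jump, with $\tau=\infty$ if there is none.

A jump that is not selected has $|z|<r_t$. A displacement of this size changes $R$ by at most
$3r_t\le R_{t-}/2$. So the process $R_t^{-p}I(t<\tau)$, stopped at $\zeta_n$, is bounded. Write
$\Phi(t,x)=(1-t-x^2)^{-p}$. By It\^o's formula, the drift of this process before $\tau\wedge\zeta_n$ is
\begin{align*}
\partial_t\Phi&+\int(1-\kappa(z/r_t))\,[\Phi(t,x+z)-\Phi-z\,\partial_x\Phi]\,\nu(z)\,dz\\
&-\partial_x\Phi\int z\,\kappa(z/r_t)\nu(z)\,dz-\kappa_0r_t^{-\alpha}\Phi,
\end{align*}
evaluated at $x=Z_{t-}$. Put $R=R_{t-}\le1$. The first three terms are at most $pR^{-p-1}$,
$CR^{-p-2}r_t^{2-\alpha}$ and $CR^{-p-1}r_t^{1-\alpha}$, with $C$ independent of $c$. The drift is
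therefore at most
$$R^{-p-\alpha}\big(p+Cc^{2-\alpha}+Cc^{1-\alpha}-\kappa_0c^{-\alpha}\big)
\le-\tfrac12\kappa_0r_t^{-\alpha}R^{-p},$$
once $c$ is small enough. Taking expectations,
$$n^pP(\zeta_n<\tau)+\frac12E\int_0^{\tau\wedge\zeta_n}\kappa_0r_t^{-\alpha}R_{t-}^{-p}\,dt\le1 .$$
The first term shows that almost surely $\tau\le\zeta_n$ for some $n$. This gives $\tau<1$ and (a).
By the compensation formula, the second term shows that $E[R_{\tau-}^{-p}]\le2$. This is (c) with
$r=r_\tau$. Finally, for predictable $V\ge0$ and Borel $\phi\ge0$, the same formula gives
$$E[V_\tau\phi(J)]=E\int_0^\tau V_t\,\kappa_0r_t^{-\alpha}\,dt\cdot\int\phi g
=E[V_\tau]\int\phi g .$$
Since $W$ is $\cF_{\tau-}$-measurable, (b) follows. \hfill$\Box$

\NI{\bf Lemma 3.5:} {\it Almost surely, $\inf_{[u,v]}D>0$ for every interval $[u,v]\subset[0,T]$ that
has $u$ rational and does not meet $\cR$.}

\NI{\bf Proof:} Fix $u$, and let $T_n=\inf\{t\ge u:D_t<1/n\}\uparrow T_\infty$. On
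$\{T_\infty\le T\}$, either $T_n=T_\infty$ for all large $n$, or $X$ is a.s.\ continuous at $T_\infty$
by quasi-left-continuity. In both cases $D_{T_\infty}=0$. Time reversal and (\ref{reg}) give $D_T>0$
a.s., so $T_\infty\ne T$. By the strong Markov property and (\ref{reg}), $M$ increases immediately after
$T_\infty$. Hence $T_\infty\in\cR$ a.s.\ on $\{T_\infty\le T\}$. If $\inf_{[u,v]}D=0$, then
$T_\infty\in[u,v]$. \hfill$\Box$

\section{Recovery of the Multiplier}

Fix $u\in[0,T)$. For $j\ge1$ let
$$q=\exp(j^4),\qquad N=\lceil q^\rho/j^2\rceil,\qquad
\phi_q(x)=\int_{q^{1/3}}^{q^{2/3}}(1-e^{-\lambda x})\lambda^{\delta-\rho-1}\,d\lambda .$$
Run the scheme (\ref{scheme}) from $\sigma_0=d(u)$ with $q_k=q$. Define the estimator
\begin{equation}\label{est}
\widehat\mu_j(u)=\frac{3q^\rho}{a\log q}\left[\int_{q^{1/3}}^{q^{2/3}}
\Big(\frac{\lambda}{q+\lambda}\Big)^\rho\lambda^{\delta-\rho-1}\,d\lambda
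-\frac1N\sum_{k<N}\phi_q(\xi_k)\right]
\end{equation}
if $\sigma_N<T$, and $\widehat\mu_j(u)=0$ otherwise. It uses only the record set and the auxiliary
variables $e_k$.

\NI{\bf Theorem 4.1:} {\it Suppose that $\rho\ge2\delta$ and that $\theta$ is continuous on $[0,T]$.
Then, for every $\ep>0$ and $u\in[0,T)$,
\begin{equation}\label{cons}
\lim_{j\to\infty}\ep\,\widehat\mu_j(u)=\theta(d(u))\,M_{d(u)}\quad\mbox{a.s.\ on }\{d(u)<T\}.
\end{equation}
Consequently one path of $M$ almost surely determines the restriction of $\theta$ to $\cR$, by a
measurable rule that does not depend on $\theta$. For continuous $\theta$ and $\theta'$, the restrictions
of $Q_\theta$ and $Q_{\theta'}$ to the event that $\cR$ meets $\{\theta\ne\theta'\}$ are mutually
singular. In particular, $Q_\theta\perp Q_{\theta'}$ if $\theta(0)\ne\theta'(0)$.}

\NI{\bf Theorem 4.2:} {\it Let $\theta$ and $\theta'$ satisfy $(A_1)$, and let $\ep>0$.

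(a) If $\rho<2\delta$, then $Q_\theta$ and $Q_{\theta'}$ are equivalent.

(b) Suppose that $\theta=\theta'$ outside a closed set $F\subset[0,T]$. Then, for all $\alpha$ and
$\beta$, the restrictions of $Q_\theta$ and $Q_{\theta'}$ to the event $\{\cR\cap F=\emptyset\}$ are
equivalent.}

\NI{\bf Remarks:} (i) A constant multiplier, or a real-analytic one, can thus be computed from the
running maximum if and only if $\rho\ge2\delta$.

(ii) The threshold has a simple heuristic explanation, which the proofs do not use. The record set has
about $h^{-\rho}$ gaps with length of order $h$, and the drift changes the law of each by a relative
amount $h^\delta$. So the information at scale $h$ is of order $h^{2\delta-\rho}$. At $\rho=2\delta$ no
single scale suffices, and this is why (\ref{est}) integrates over $\lambda$.

(iii) Classical results give a check in the simpler model $Z_t+\mu t$ with $\beta=-1$. By Kendall's
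identity, its first passage times form a subordinator with L\'evy density
$v^{-1-1/\alpha}f(-\mu v^\delta)$, and here $f'(0)\ne0$. The Hellinger integral in Theorem 33.1 of Sato
(1999) then behaves at the origin like $\int_0v^{2\delta-1-1/\alpha}dv$. It diverges exactly when
$\alpha\le3/2$.

\section{Proofs of Theorems}

\NI{\bf Proof of Theorem 4.1:} First fix a real number $\mu$, and let $\xi_k^*$ be i.i.d.\ with the law
of $q^{-1}\xi(\mu q^{-\delta})$. Constants may depend on $\mu$. By Lemma 3.1(a),
\begin{equation}\label{lap}
E[1-e^{-\lambda\xi_0^*}]=\Big(\frac{\lambda}{q+\lambda}\Big)^\rho
\exp\big\{-a\mu[\lambda^{-\delta}-(q+\lambda)^{-\delta}]+O(\lambda^{-2\delta})\big\}.
\end{equation}
This is at most $C(\lambda/q)^\rho$ for $\lambda\ge1$. Uniformly in $\lambda\in[q^{1/3},q^{2/3}]$, it
equals
$$\Big(\frac{\lambda}{q+\lambda}\Big)^\rho-q^{-\rho}\lambda^{\rho-\delta}(a\mu+o(1)).$$
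Let $\mu_j^*$ be the right side of (\ref{est}) with $\xi_k^*$ in place of $\xi_k$. Integrating the last
display against $\lambda^{\delta-\rho-1}$ gives $E\mu_j^*\to\mu$. Since $\rho\ge2\delta$,
\begin{align*}
E[\phi_q(\xi_0^*)^2]&\le2\int_{q^{1/3}}^{q^{2/3}}E[1-e^{-\lambda\xi_0^*}]\,\lambda^{\delta-\rho-1}
\int_\lambda^\infty y^{\delta-\rho-1}\,dy\,d\lambda\\
&\le Cq^{-\rho}\int_{q^{1/3}}^{q^{2/3}}\lambda^{2\delta-\rho-1}\,d\lambda\le Cq^{-\rho}\log q .
\end{align*}
Hence ${\rm Var}(\mu_j^*)\le Cq^\rho/(N\log q)\le Cj^{-2}$. Taking $\lambda=1$ in (\ref{lap}), we also
get
$$E\Big[1-\exp\Big(-\sum_{k<N}\xi_k^*\Big)\Big]\le CNq^{-\rho}\le Cj^{-2}.$$
By the Borel--Cantelli lemma, however the samples for different $j$ are coupled,
\begin{equation}\label{iid}
\mu_j^*\to\mu\quad\mbox{and}\quad\sum_{k<N}\xi_k^*\to0\qquad\mbox{a.s.\ as }j\to\infty .
\end{equation}

Now fix rationals $\mu'<\mu''$. Let $\widetilde X$ have the same initial value and noise as $X$. Let its
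drift be $\theta(t)X_t$ before $d(u)$, and the projection of $\theta(t)X_t$ on $[\ep\mu',\ep\mu'']$
afterwards. For each $j$, apply Lemma 3.2 to $\widetilde X$ with $\mu_-=\mu'q^{-\delta}$ and
$\mu_+=\mu''q^{-\delta}$. The function $\phi_q$ is increasing. So (\ref{iid}) shows that, for the scheme
run on $\widetilde X$, almost surely on $\{d(u)<T\}$,
\begin{equation}\label{sand}
\sigma_N\to d(u),\qquad \mu'\le\liminf_j\widehat\mu_j(u)\le\limsup_j\widehat\mu_j(u)\le\mu''.
\end{equation}
On the event $\{d(u)<T,\ \ep\mu'<\theta(d(u))X_{d(u)}<\ep\mu''\}$, right-continuity shows that $X$ and
$\widetilde X$ agree up to some time larger than $d(u)$. On this event the two schemes coincide up to
step $N$ for all large $j$, so (\ref{sand}) holds for $X$ too. Varying $\mu'$ and $\mu''$ proves
(\ref{cons}).

The limit in (\ref{cons}) does not involve $(e_k)$. By Fubini's theorem it a.s.\ equals
$\tan E_e[\arctan\limsup_j\ep\widehat\mu_j(u)]$, where $E_e$ integrates over $(e_k)$ only. This is a
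measurable function of $M$ that does not depend on $\theta$. Dividing by $M_{d(u)}\ge x_0$ gives
$\theta(d(u))$, simultaneously for all rational $u$ with $d(u)<T$.

These points $d(u)$ are a.s.\ dense in $\cR$. Indeed, $u\le d(u)\le t$ whenever $u<t<T$ and $t\in\cR$.
Also, $dM$ a.s.\ has no atom at $0$ or $T$, so neither is an isolated point of $\cR$. Continuity now
determines $\theta$ on $\cR$. If $\cR$ meets the open set $\{\theta\ne\theta'\}$, this set contains one
of the points $d(u)$, and singularity follows. Finally, $0\in\cR$ a.s.\ by (\ref{reg}). \hfill$\Box$

\medskip
Theorem 4.2 and the lower bounds in Section 6 all follow from one inequality. Let $\theta$ and
$\theta'$ satisfy $(A_1)$ and agree outside a nonempty closed set $F\subset[0,T]$. Let $K>x_0$ and
$s>0$, put $\ell=\ep s^{1/\alpha}$, and assume that
\begin{equation}\label{small}
L(K+2)s\le\ell\le1/2 .
\end{equation}
Write $\|\cdot\|$ for the supremum norm, and set
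$$F_s=\{t\in\mathbb R:{\rm dist}(t,F)\le2s\},\qquad
v_j=\Big(\frac{\|\theta-\theta'\|}{\ep}\Big)^js^{j\delta-1}|F_s|,\quad j\in\{2,p\}.$$
Define
$$\Omega_0=\begin{cases}
\{\sup_{t\le T}|X_t|\le K\}&\mbox{if }\rho<2\delta,\\
\{\sup_{t\le T}|X_t|\le K\}\cap\{D\ge6\ell\mbox{ on }F_s\cap[0,T]\}&\mbox{if }\rho\ge2\delta.
\end{cases}$$

\NI{\bf Lemma 5.1:} {\it There is a constant $C$, depending only on $\alpha,\beta,p$ and $K$, such that
for all Borel sets $B$ and all $x>0$,}
\begin{equation}\label{key}
P_\theta(\{M\in B\}\cap\Omega_0)\le e^xQ_{\theta'}(B)+Cv_p+C(v_2+\sqrt{v_2})/x .
\end{equation}

\NI{\bf Proof:} Fix $h>0$. We construct data that determine $M$ up to an error $h$ and have an explicit
likelihood. We then bound the likelihood ratio uniformly in $h$.

\NI{\it Step 1: The data.} Let $t_0=0$. Given $t_k$, put
$$\widehat M_k=\max_{i\le k}X_{t_i},\qquad
y_k=\min\Big\{\ell,\ \frac{\widehat M_k-X_{t_k}+h}4\Big\},\qquad s_k=(y_k/\ep)^\alpha\le s .$$
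Apply Lemma 3.4 to the marked process $s_k^{-1/\alpha}(Z_{t_k+s_kv}-Z_{t_k})$, $v\ge0$. This gives a copy
$(\tau_k,W_k,r_k,J_k)$ of $(\tau,W,r,J)$ that is independent of $\cF_{t_k}$. Set
$t_{k+1}=t_k+s_k\tau_k$ and
$$N=\min\{k:t_k>T\mbox{ or }|X_{t_k}|>K\}.$$
Since $y_k\ge\min(\ell,h/4)$, the index $N$ is a.s.\ finite. The data are
$\Xi=(W_k,X_{t_{k+1}})_{k<N}$. The variables $t_k,y_k,r_k$ and $N$ are computed from $\Xi$ without
knowledge of the multiplier.

Let $k<N$ and $t_k\le t<t_{k+1}$. The noise contributes at most $y_k$ to $|X_t-X_{t_k}|$. As long as
$|X|\le K+2$, the drift contributes at most $L(K+2)s_k\le y_k$, by (\ref{small}) and because
$s_k/y_k\le s/\ell$. Since $2y_k\le1$, the level $K+2$ is not reached. Thus
\begin{equation}\label{osc}
|X_t-X_{t_k}|\le2y_k,\qquad |X_t|\le K+1 .
\end{equation}
By the choice of $y_k$, we have $X_t\le\widehat M_k+h$, and the same holds on the earlier intervals.
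It follows that $D_t\le\frac32(\widehat M_k-X_{t_k}+h)$. In summary,
\begin{equation}\label{approx}
\widehat M_k\le M_t\le\widehat M_k+h,\qquad y_k\ge\min(\ell,D_t/6).
\end{equation}
These bounds hold under both multipliers.

\NI{\it Step 2: The likelihood.} Solve (\ref{sde}) on $[t_k,t_{k+1})$ with multiplier $\theta$, starting
from $X_{t_k}$ and using the noise recorded in $W_k$. Let $X_k^-(\theta)$ be the left limit of the
solution at $t_{k+1}$. Define $X_k^-(\theta')$ in the same way. Under $P_\theta$,
$$X_{t_{k+1}}=X_k^-(\theta)+y_kr_kJ_k ,$$
and the law of $W_k$ given the earlier data is that of $W$. Take as reference measure, for each value of
$N$, the product of copies of the law of $W$ and of Lebesgue measure. Then $\Xi$ has density
$$\prod_{k<N}\frac1{y_kr_k}\,g\Big(\frac{X_{t_{k+1}}-X_k^-(\theta)}{y_kr_k}\Big).$$
So for every measurable set $A$,
\begin{equation}\label{lr}
P_{\theta'}(\Xi\in A)\ge E_\theta[\Lambda;\Xi\in A],\qquad
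\Lambda=\prod_{k<N}\frac{g(J_k+\Delta_k)}{g(J_k)},
\end{equation}
where $\Delta_k=(X_k^-(\theta)-X_k^-(\theta'))/(y_kr_k)$. Gronwall's lemma, (\ref{osc}) and
$e^{Ls}\le2$ give, under $P_\theta$ and for $k<N$,
\begin{equation}\label{delta}
|\Delta_k|\le\frac{2(K+1)}{y_kr_k}\int_{t_k}^{t_{k+1}}|\theta-\theta'|\,dt
\le2(K+1)\frac{\|\theta-\theta'\|}{\ep}\,\frac{s_k^\delta}{r_k}.
\end{equation}

\NI{\it Step 3: The size of the shifts.} Let $\chi_k$ be the indicator of
$\{k<N,\ {\rm dist}(t_k,F)\le s\}$. If $\rho\ge2\delta$, multiply it by $I(y_k=\ell)$. Then $\chi_k$ is
$\cF_{t_k}$-measurable. On $\Omega_0$, (\ref{approx}) and (\ref{delta}) show that $\Delta_k=0$ whenever
$k<N$ and $\chi_k=0$. We claim that
\begin{equation}\label{vj}
E_\theta\sum_k\chi_k|\Delta_k|^j\le Cv_j,\qquad j\in\{2,p\}.
\end{equation}
Use (\ref{delta}), Lemma 3.4(c) and the identity $E[t_{k+1}-t_k\,|\,\cF_{t_k}]=s_kE\tau$. They bound the
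left side by
$$C\Big(\frac{\|\theta-\theta'\|}{\ep}\Big)^js^{j\delta-1}\,
E_\theta\sum_k\chi_k\int_{t_k}^{t_{k+1}}(s_k/s)^{j\delta-1}\,dt .$$
The intervals with $\chi_k=1$ are disjoint subsets of $F_s\cap[0,\infty)$. The integrand is at most $1$
if $j=p$, and it equals $1$ on these intervals if $\rho\ge2\delta$. It remains to treat $j=2$ with
$\rho<2\delta$. By (\ref{approx}),
$$(s_k/s)^{2\delta-1}=(y_k/\ell)^{\alpha-2}\le1+\big(D_t/(6\ell)\big)^{\alpha-2}.$$
Before $t_N$, the drift is bounded in absolute value by $\ell/s$. So, for $t<t_N$,
$$D_t/\ell\ge\sup_{v\le t}\big\{s^{-1/\alpha}(Z_{t-v}-Z_t)-v/s\big\}.$$
For each fixed $t$, the right side has the law of $S(t/s)$, by time reversal and scaling. Lemma 3.3 and
$|F_s|\ge4s$ now give (\ref{vj}).

\NI{\it Step 4: A lower bound for $\Lambda$.} Put $U_k=\sqrt{g(J_k+\Delta_k)/g(J_k)}-1$ and
$\cH_k=\cF_{t_k}\vee\sigma(W_k)$. The shift $\Delta_k$ is $\cH_k$-measurable, and $J_k$ has density $g$
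given $\cH_k$. Let $I_k=\int(\sqrt{g(z+\Delta_k)}-\sqrt{g(z)})^2dz$. By (\ref{shift}),
\begin{gather*}
E[U_k|\cH_k]=-I_k/2,\qquad E[U_k^2|\cH_k]\le I_k\le C\Delta_k^2,\\
P(U_k<-1/2\,|\,\cH_k)\le C|\Delta_k|^p .
\end{gather*}
For the last bound, note that $g(z+y)<g(z)/4$ implies
$|g(z+y)^{1/p}-g(z)^{1/p}|^p\ge(1-4^{-1/p})^pg(z)$.

By (\ref{vj}), outside an event of probability $Cv_p$ we have $U_k\ge-1/2$ whenever $\chi_k=1$. Since
$\log(1+y)\ge y-y^2$ for $y\ge-1/2$, on the rest of $\Omega_0$ we get
$\log\Lambda\ge2\sum_k\chi_k(U_k-U_k^2)$. The variables $\chi_k(U_k+I_k/2)$ are martingale differences.
Hence $E_\theta|\sum_k\chi_k(U_k-U_k^2)|\le C(\sqrt{v_2}+v_2)$, and Markov's inequality gives
\begin{equation}\label{tail}
P_\theta(\{\Lambda<e^{-x}\}\cap\Omega_0)\le Cv_p+C(v_2+\sqrt{v_2})/x .
\end{equation}

\NI{\it Step 5: Passage to $M$.} Let $B$ be closed. Let $B^h$ be its closed $h$-neighbourhood in the
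Skorokhod metric, which is dominated by the uniform metric. On $\{t_N>T\}$, let $\widehat M$ be the step
function on $[0,T]$ equal to $\widehat M_k$ on $[t_k,t_{k+1})$. The event
$\{t_N>T,\ \widehat M\in B^h\}$ is determined by $\Xi$. By (\ref{approx}), it contains
$\{M\in B\}\cap\Omega_0$ and is contained in $\{M\in B^{2h}\}$. So (\ref{lr}) and (\ref{tail}) give
(\ref{key}) with $Q_{\theta'}(B^{2h})$ on the right. No constant depends on $h$, and we let $h\to0$.
Inner regularity extends the inequality to all Borel sets. \hfill$\Box$

\NI{\bf Proof of Theorem 4.2:} For (a), take $F=[0,T]$ and suppose that $Q_{\theta'}(B)=0$. For fixed
$K$, condition (\ref{small}) holds for all small $s$. Letting $x\to\infty$ in (\ref{key}) gives
\begin{equation}\label{null}
P_\theta(\{M\in B\}\cap\Omega_0)\le Cv_p .
\end{equation}
Since $p\delta>1$, we have $v_p\to0$ as $s\to0$. Letting $s\to0$ and then $K\to\infty$, we obtain
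$Q_\theta(B)=0$. The roles of $\theta$ and $\theta'$ can be exchanged.

For (b), we may assume that $\rho\ge2\delta$ and that $F$ is nonempty. Let
$B\subset\{\cR\cap F=\emptyset\}$ with $Q_{\theta'}(B)=0$. By Lemma 3.5 and compactness, almost surely
on $\{M\in B\}$ the process $D$ is bounded away from zero on a neighbourhood of $F$ in $[0,T]$. So the
left side of (\ref{null}) tends to $P_\theta(M\in B,\ \sup_{t\le T}|X_t|\le K)$ as $s\to0$. We conclude
as in (a). \hfill$\Box$

\section{Estimation of the Multiplier under Small Noise}

Let $0<L_0<L$ and $\gamma=m+\gamma'$, where $m\ge0$ is an integer and $0<\gamma'\le1$. Let
$\Theta_\gamma$ be the class of $m$ times differentiable functions on $[0,T]$ such that
$$L_0\le\theta\le L,\qquad \max_{i\le m}\|\theta^{(i)}\|\le L,\qquad
|\theta^{(m)}(u)-\theta^{(m)}(v)|\le L|u-v|^{\gamma'} .$$
Positivity makes the noiseless solution increase, so that records keep occurring as $\ep\to0$. Fix
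$t\in(0,T)$, and put
$$n=\ep^{-1/\delta},\qquad
\psi_\ep=\begin{cases}n^{-\gamma/(2\gamma+1)}&\mbox{if }\rho<2\delta,\\
n^{-\gamma}&\mbox{if }\rho\ge2\delta.\end{cases}$$
The process $n\ep Z_{v/n}$ has the law of $Z$, so drift and noise balance on the time scale $1/n$. We
show that $\psi_\ep$ is the minimax rate for estimating $\theta(t)$ from $M$. We use local polynomial
fitting and the two-point method, both standard (cf.\ Tsybakov (2009)). All limits and all symbols
$O_P,o_P$ are uniform over $\Theta_\gamma$.

\NI{\bf A reduction.} Let $K=2x_0e^{LT}$. The noiseless solution stays in $[x_0,K/2]$. By Gronwall's
lemma, $X$ differs from it by at most $\ep e^{LT}\sup_{v\le T}|Z_v|$ (Prakasa Rao (2021), Lemma 3.1).
Hence
\begin{equation}\label{band}
P_\theta(x_0/2\le X_v\le K\mbox{ for all }v\le T)\to1 .
\end{equation}
For the upper bounds we may therefore replace the drift by $\theta(v)\Pi(X_v)$, where $\Pi$ is the
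projection on $[x_0/2,K]$ and $\theta(v)=\theta(T)$ for $v>T$. This drift is at least $b_0=L_0x_0/2$.
By time reversal, $nD_t$ is stochastically smaller than $\sup_{v\ge0}(-Z_v-b_0v)$, which is a.s.\ finite.
Also $n(X_{t+v/n}-X_t)$, $v\ge0$, dominates a copy of $Z_v+b_0v$, which tends to infinity. Therefore
\begin{equation}\label{first}
d(t)-t=O_P(1/n).
\end{equation}

\NI{\bf Upper bound when $\rho\ge2\delta$.} On $\{d(t)<T\}$, the point $d(t)$ is a.s.\ a limit from the
right of points of $\cR$, by (\ref{reg}). Theorem 4.1 gives $\theta$ on $\cR$. Successive limits along
$\cR$ then give the coefficients of the Taylor polynomial of $\theta$ of degree $m$ at $d(t)$. Let
$\widehat\theta(t)$ be the value of this polynomial at $t$, or $L_0$ if it is undefined. Its error on
$\{d(t)<T\}$ is at most $L(d(t)-t)^\gamma$. By (\ref{first}),
$\widehat\theta(t)-\theta(t)=O_P(n^{-\gamma})$.

\NI{\bf Upper bound when $\rho<2\delta$.} Let $w=n^{-1/(2\gamma+1)}$, so that
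$\psi_\ep=w^\gamma=(nw)^{-1/2}$. Run the scheme (\ref{scheme}) from $\sigma_0=d(t)$ with
$q_k=n\,\Pi(M_{\sigma_k})^{1/\delta}$. Put
$$Y_k=1-e^{-q_k\xi_k},\qquad u_k=(\sigma_k-t)/w,\qquad N=\min\{k:\sigma_k>t+w\}.$$
Fit a polynomial of degree at most $m$ to $(u_k,Y_k)_{k<N}$ by least squares. Project its constant term
on $[\Psi(L),\Psi(L_0)]$, and apply $\Psi^{-1}$ to obtain $\widehat\theta(t)$. If $\sigma_N\ge T$ or the
fit is not unique, put $\widehat\theta(t)=L_0$.

The choice of $q_k$ cancels the factor $X$ in the drift, since (\ref{step}) becomes
$$\mu_k(v)=\theta(\sigma_k+v/q_k)\,\Pi(X_{\sigma_k+v/q_k})/\Pi(X_{\sigma_k}).$$
Both $\mu_k(v)$ and $q_k/n$ lie between positive constants. Consider the event
$\{\sup_{v\le\log n}|Z_v^{(k)}|\le\sqrt n\}$. By Doob's inequality with an exponent in $(1,\alpha)$, its
complement has probability at most $Cn^{-1/2}$ given $\cG_k$. On the event, for $v\le\log n$, we have
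$|X_{\sigma_k+v/q_k}-X_{\sigma_k}|\le Cn^{-1/2}$, and so
$$|\mu_k(v)-\theta(\sigma_k)|\le C(n^{-1}\log n)^{\min(\gamma,1)}+Cn^{-1/2}\le C\psi_\ep .$$
Compare with the constant drifts $\theta(\sigma_k)\pm C\psi_\ep$, using (\ref{mono}) truncated at
$\log n$. The truncation changes $1-e^{-y}$ by at most $1/n$. By Lemma 3.1(b),
\begin{equation}\label{regr}
|E[Y_k|\cG_k]-\Psi(\theta(\sigma_k))|\le C\psi_\ep .
\end{equation}

We next examine the design. Since $\xi_k\ge e_k/q_k$ and $nw\to\infty$, the law of large numbers gives
a constant $C_1$ with $P_\theta(N\le C_1nw)\to1$. By Lemmas 3.2 and 3.1(c), the variables $q_k\xi_k$ are
dominated by an i.i.d.\ sequence whose law is fixed and has finite mean. The strong law of large numbers
then gives
\begin{equation}\label{gaps}
\sigma_j-\sigma_i\le C(j-i)/n+o_P(w)\quad\mbox{uniformly in }0\le i<j\le C_1nw .
\end{equation}
In particular, $P_\theta(\sigma_N<T)\to1$. Fix $m+1$ disjoint closed intervals of positive length in
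$(0,1)$. By (\ref{first}), $u_0$ lies to the left of all of them with probability tending to one. For
each interval, apply (\ref{gaps}) to the last index before it and the first index after it. With
probability tending to one, each interval contains at least $nw/C$ of the points $u_k$.

A nonzero polynomial of degree at most $m$ cannot have a zero in all $m+1$ intervals. Put
$V_k=(1,u_k,\dots,u_k^m)^\top$. By compactness of the unit sphere, the smallest eigenvalue of
$\sum_{k<N}V_kV_k^\top$ is therefore at least $nw/C$, with probability tending to one.

On $[t,t+w]$, the function $\Psi\circ\theta$ is within $Cw^\gamma$ of its Taylor polynomial of degree $m$
at $t$. Since $\{k<N\}\in\cG_k$ and $0\le Y_k\le1$,
$$E\Big|\sum_{k<\min(N,\,C_1nw)}V_k\,(Y_k-E[Y_k|\cG_k])\Big|^2\le Cnw .$$
Together with (\ref{regr}), these bounds show that the fitted constant term equals
$\Psi(\theta(t))+O_P(\psi_\ep+(nw)^{-1/2})$. The function $\Psi^{-1}$ is Lipschitz on
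$[\Psi(L),\Psi(L_0)]$. Hence $\widehat\theta(t)-\theta(t)=O_P(\psi_\ep)$.

\NI{\bf Lower bounds.} We return to the original equation (\ref{sde}). Let $\varphi$ be smooth and
supported in $[-1,1]$, with $0\le\varphi\le\varphi(0)=1$. Take
$$\theta\equiv(L_0+L)/2,\qquad \theta'(v)=\theta(v)+\eta w^\gamma\varphi((v-t)/w),\qquad F=[t-w,t+w].$$
Both functions belong to $\Theta_\gamma$ for all $w\le1$, provided $\eta\in(0,1)$ is small. Let $s=c/n$,
where $L(K+2)c^\delta\le1$. Then $\ell=c^{1/\alpha}/n$, and (\ref{small}) holds for small $\ep$. By
Lemma 5.1, the total variation distance ${\rm TV}=\sup_B(Q_\theta(B)-Q_{\theta'}(B))$ satisfies
\begin{equation}\label{tv}
{\rm TV}\le P_\theta(\Omega_0^c)+e^x-1+Cv_p+C(v_2+\sqrt{v_2})/x .
\end{equation}
Under one of the two multipliers, any estimator has an error of at least $\eta w^\gamma/2$ with
probability at least $(1-{\rm TV})/2$.

If $\rho<2\delta$, fix $c$ and take $w=n^{-1/(2\gamma+1)}$. Then
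$v_j\le C\eta^jnw^{j\gamma+1}\le C\eta^j$, and $P_\theta(\Omega_0^c)\to0$ by (\ref{band}). The choice
$x=\sqrt\eta$ gives $\limsup_{\ep\to0}{\rm TV}\le C\sqrt\eta$, which tends to zero with $\eta$.

If $\rho\ge2\delta$, fix $\eta$ and take $w=s$. Then $v_2,v_p\to0$ as $\ep\to0$, and
$F_s=[t-3s,t+3s]$. We have
$$n\inf_{F_s}D\ge nD_{t-3s}-n\sup_{v\le6s}(X_{t-3s+v}-X_{t-3s}).$$
Work on the event in (\ref{band}), with $\ep$ small. The first term on the right dominates a copy of
$\sup_{v\le1}(-Z_v-LKv)$, which is a.s.\ positive by (\ref{reg}). The subtracted term is dominated by a
copy of $\sup_{v\le6c}(Z_v+LKv)$. This variable and $6n\ell=6c^{1/\alpha}$ tend to zero with $c$. Hence
$\limsup_{\ep\to0}P_\theta(\Omega_0^c)\to0$ as $c\to0$. Since $x$ is arbitrary in (\ref{tv}), the same is
true of $\limsup_{\ep\to0}{\rm TV}$.

In both cases $\eta w^\gamma$ is a constant multiple of $\psi_\ep$. We have proved the following result.

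\NI{\bf Theorem 6.1:} {\it Let $0<t<T$ and
$$\psi_\ep=\ep^{\frac{\alpha}{\alpha-1}\cdot\frac{\gamma}{2\gamma+1}}\ \mbox{ if }\rho<2-\frac2\alpha,
\qquad\quad
\psi_\ep=\ep^{\frac{\alpha}{\alpha-1}\cdot\gamma}\ \mbox{ if }\rho\ge2-\frac2\alpha .$$
The estimator $\widehat\theta(t)$ constructed above satisfies
$$\lim_{A\to\infty}\ \limsup_{\ep\to0}\ \sup_{\theta\in\Theta_\gamma}
P_\theta\big(|\widehat\theta(t)-\theta(t)|>A\psi_\ep\big)=0 .$$
Conversely, with the infimum taken over all estimators based on $\{M_v,0\le v\le T\}$, randomized or
not,}
$$\lim_{A\to0}\ \liminf_{\ep\to0}\ \inf_{\widetilde\theta}\ \sup_{\theta\in\Theta_\gamma}
P_\theta\big(|\widetilde\theta-\theta(t)|>A\psi_\ep\big)\ge\frac12 .$$

\NI{\bf Remarks:} These are rates in probability, and we make no claim about the mean absolute error.
The comparison with the kernel estimator in Section 1 is meant in the same sense. By Theorem 4.3 of
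Prakasa Rao (2021), in which $\gamma=k+1$, the error of that estimator divided by
$\ep^{\gamma/(\gamma+\delta)}$ has a nondegenerate limit law.

\NI{\bf References:}
\begin{description}
\item Bertoin, J. (1996) {\it L\'evy Processes}, Cambridge University Press, Cambridge.

\item Bismut, J.-M. (1983) Calcul des variations stochastique et processus de sauts,
{\it Z. Wahrsch. Verw. Gebiete}, {\bf 63}, 147-235.

\item Genon-Catalot, V. and Lar\'edo, C. (1987) Limit theorems for the first hitting times process of a
diffusion and statistical applications, {\it Scand. J. Statist.}, {\bf 14}, 143-160.

\item Genon-Catalot, V., Lar\'edo, C. and Nussbaum, M. (2002) Asymptotic equivalence of estimating a
Poisson intensity and a positive diffusion drift, {\it Ann. Statist.}, {\bf 30}, 731-753.

\item Jacod, J. and Shiryaev, A.N. (2003) {\it Limit Theorems for Stochastic Processes}, 2nd ed.,
Springer, Berlin.

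\item Kawamo, E. and Masuda, H. (2026) Asymptotic inference for skewed stable Ornstein-Uhlenbeck process,
arXiv:2601.19071.

\item Kulyk, O.M. and Masuda, H. (2026) LAD estimation of locally stable SDE, arXiv:2603.28564.

\item Long, H. (2010) Parameter estimation for a class of stochastic differential equations driven by
small stable noises from discrete observations, {\it Acta Mathematica Scientia}, {\bf 30B}, 645-663.

\item Majumdar, S.N., Schehr, G. and Wergen, G. (2012) Record statistics and persistence for a random
walk with a drift, arXiv:1206.6972.

\item Mendon\c{c}a, J.R.G. (2026) Skewness tunes the small-drift record rate of random walks and L\'evy
flights, arXiv:2606.23553.

\item Prakasa Rao, B.L.S. (2021) Nonparametric estimation of linear multiplier in stochastic differential
equations driven by $\alpha$-stable noise, arXiv preprint, September 2021.

\item Sato, K. (1999) {\it L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University
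Press, Cambridge.

\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.

\item Wachtel, V. (2009) Transition phenomena for ladder epochs of random walks with small negative
drift, arXiv:0905.1186.

\item Zolotarev, V.M. (1986) {\it One-dimensional Stable Distributions}, American Mathematical Society,
Providence.
\end{description}
\end{document}
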